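# A Single Stuck Reading Can Collapse the Peer Truth Serum

Claude

*Autonomous unpublished manuscript*

The Peer Truth Serum for Crowdsourcing (PTSC) of Radanovic, Faltings and Jurca makes honest reporting an equilibrium when every evaluation is *self-predicting*. We ask what remains when this condition fails at a single unlikely evaluation.

We study a uniformly distributed quantity on a finite circular scale, measured with binomial noise by sensors that return one fixed reading with probability $\varepsilon$. All other readings remain self-predicting. In a regime where the noise spans many scale units but a vanishing part of the circle, honest reports carry unbounded information. Yet no exact equilibrium of PTSC, pure or mixed and with any number of answers, carries more than $\log_2(2/\varepsilon)+o(1)$ bits per report. This is tight up to $O(\varepsilon\log(1/\varepsilon))$ for small $\varepsilon$. The upper bound holds for every mechanism that uses one peer and the answer frequencies and is strictly truthful for all self-predicting beliefs, on every set of answers in use. The two-task mechanism of Dasgupta and Ghosh stays truthful in the same model.

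Additional Key Words and Phrases: Peer Prediction; Community Sensing; Contagion

## 1. INTRODUCTION

A requester who cannot check the answers she collects can pay workers for agreeing with each other. [Dasgupta and Ghosh 2013] subtract the agreement expected by chance, which works when distinct answers are negatively correlated ([Shnayder et al. 2016]). Measurements do not have this property, since a sensor that reads 26 degrees also expects its peer to read 25 or 27. PTSC [Radanovic et al. 2016] accommodates such correlations by dividing the reward for agreement by the frequency of the answer. Its key assumption is the self-predicting condition: each evaluation raises its own probability by a larger factor than that of any other evaluation.

On a large answer space, nobody can be sure that this holds at every evaluation. One might hope that a local failure has a local cost, so that workers with the offending evaluation misreport, a few others adjust, and most of the information survives in some equilibrium. We show that this can fail badly.

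Earlier negative results mostly concern honest reporting itself. It may be impossible to make it an equilibrium ([Frongillo and Witkowski 2017; Zheng et al. 2021]), or it may pay less than another equilibrium ([Gao et al. 2016]). The closest work is [Frongillo et al. 2025], which lets workers observe finer signals than they report. For several other mechanisms, it shows that few thresholds can be sustained in equilibrium and that some of these are unstable. [Schoenebeck et al. 2021] design mechanisms that withstand adversarial workers. In our setting all workers are rational, and we bound the information in *all* equilibria, without restricting to thresholds or requiring stability.

Two ideas from economics lie behind the result. Indifference at the boundaries between messages limits communication in cheap talk ([Crawford and Sobel 1982]), and rare types can change everyone's behaviour through a chain of best responses ([Rubinstein 1989; Kajii and Morris 1997]).

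### Contributions

Our model has $N$ evaluations on a circle and binomial noise of variance $m/4$, where $m\ge 2N$. Asymptotic statements refer to the *fine regime* $m=\lceil N^{3/2}\rceil$, $N\to\infty$. Logarithms are in base 2. For a uniform correct answer we prove the following.

— A stuck reading of probability $\varepsilon$ violates self-prediction at only one evaluation, but caps every equilibrium of PTSC at $\log(2/\varepsilon)+o(1)$ bits per report. Honest reports carry $\Omega(\log N)$ bits. The finite-task version of PTSC gains at most one further bit once there are more tasks than answers.

— The constant 2 is optimal as $\varepsilon\to0$.

— The collapse comes with tolerating correlated answers. Among mechanisms that use one peer and the answer frequencies, it affects all that are strictly truthful for every self-predicting belief. With $\log(1/\Delta)$ extra bits, it affects all agreement mechanisms that tolerate a self-predictor $\Delta>0$. Both statements require truthfulness under all priors, including those that leave some answers unused.

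We also prove a bound of $\log(1/\varepsilon)+O(1)$ bits for PTSC under any fixed positive Lipschitz prior density.

The main tool is an inequality which says, roughly, that in equilibrium every evaluation contributes at least half of the average contribution to the expected reward. Its proof is a discrete relative of the virial identities for translation-invariant equations ([Pohozaev 1965]). Proofs are collected in the Appendix.

## 2. THE PEER TRUTH SERUM WITH A STUCK READING

### 2.1. The mechanism

Let $Q(y)$ be the probability that a worker reports $y$. Let $Q(y|x)$ be the probability that her peer reports $y$, given her own evaluation $x$. An answer is *used* if $Q(y)>0$. With the scaling parameter set to 1, the expected payoff for a used answer has the form

$$w_y\,\big(Q(y|x)-Q(y)\big).\tag{1}$$

By [Radanovic et al. 2016, Section 4 and Lemma 4.1], the weights are

$$w_y=\frac1{Q(y)}\ \ \text{for PTSC},\qquad w_y=\frac{1-(1-Q(y))^{n-1}}{Q(y)}\ \ \text{for RPTSC}.$$

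Here PTSC denotes the large-batch limit, and RPTSC is the robust version with $n\ge2$ tasks. An unused answer pays $-1$ in PTSC and $0$ in RPTSC. For $n=2$ all weights equal 1, which gives the Dasgupta–Ghosh mechanism.

### 2.2. Example

Consider very precise sensors of wind direction, and divide the compass into arcs, one for each answer. The following argument is informal.

A worker at the boundary of two arcs expects her peer on either side with probability about $1/2$. Under PTSC she therefore prefers the rarer answer. Neighbouring answers must then be about equally frequent, and this requirement travels around the circle.

Now let a sensor occasionally jam and read due north, with probability $\varepsilon$. At best these readings are shared between two arcs that meet at north. Each of the two answers has frequency at least $\varepsilon/2$, and hence so does, approximately, every other answer. Only about $2/\varepsilon$ arcs fit.

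This argument ignores answers that are scattered over the circle, overlap through randomization, or are narrower than the noise. We prove that none of these raises the limit. Theorems 4.5 and 4.7 give the following limiting values in the fine regime.

| $\varepsilon$ | Bits in an honest report | Bits in the most informative equilibrium |
|---|---|---|
| 0 | unbounded | unbounded |
| 0.01 | unbounded | between 7.54 and 7.65 |
| 0.05 | unbounded | between 4.94 and 5.33 |
| 0.10 | unbounded | between 3.67 and 4.33 |

## 3. FORMAL SETTING

### 3.1. Tasks

Tasks are independent. Except in Section 4.6, the correct answer $\omega$ is uniform on $\mathbb Z_N$, where $N\ge3$. Given $\omega$, workers' evaluations are independent.

With probability $\beta>0$, an evaluation $X$ is *sound* and equals $\omega+\xi \bmod N$, where $\xi+\lfloor m/2\rfloor$ is Binomial$(m,1/2)$. Otherwise it is drawn from an arbitrary fault distribution $\nu$, independently of $\omega$. A worker sees only $X$. Throughout,

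$$m\ge2N,\qquad \eta=\frac N{m+1}<\frac12 .$$

In the fine regime, both $\eta$ and the relative noise $\sqrt m/N$ tend to 0.

In the *$\varepsilon$-stuck model*, an evaluation is sound with probability $\beta\le1-\varepsilon$, stuck at $0$ with probability $\varepsilon$, and uniformly random otherwise. The model is *pure* if $\beta=1-\varepsilon$.

### 3.2. Workers' beliefs

The difference of two noise terms has distribution $\varphi(t)=4^{-m}\binom{2m}{m+t}$ on $\mathbb Z$. Let $\varphi_N$ be its reduction modulo $N$. The prior on evaluations is $P(x)=\beta/N+(1-\beta)\nu(x)$. The posterior $P(z|x)$ about a peer's evaluation satisfies

$$C(x,z):=P(x)\big(P(z|x)-P(z)\big)=\frac{\beta^2}{N}\Big(\varphi_N(x-z)-\frac1N\Big),\tag{2}$$

because $C(x,z)$ is the covariance of $\Pr(X=x|\omega)$ and $\Pr(X=z|\omega)$. Evaluation $x$ is *self-predicting* if $P(x|x)/P(x)>P(z|x)/P(z)$ for all $z\ne x$.

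### 3.3. Equilibrium

Workers choose from an arbitrary finite set of $k$ answers. Honest reporting is the case where this set is $\mathbb Z_N$ and everyone reports her evaluation.

A fraction $\gamma$ of a large pool of workers invests effort and, on average, reports $y$ after evaluation $x$ with probability $s_y(x)$. The rest report independently of the task. We assume $\gamma>0$, since otherwise reports carry no information.

In an *equilibrium*, workers who invest effort report only answers that maximize their expected payoff. Our upper bounds use nothing else, so they hold for all effort costs and cover asymmetric profiles. In the equilibria we construct, everyone invests effort, and this is optimal when payments are scaled up sufficiently.

*Definition 3.1.* A profile is *supported by weights* $w$ if $0<w_yQ(y)\le1$ for all used answers, and $s_y(x)>0$ only when $y$ maximizes (1) among the used answers.

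Every equilibrium of PTSC or RPTSC is supported by the weights of the mechanism. We write $\tau(x)$ for the maximum of (1) over used answers and $\bar\tau=\sum_xP(x)\tau(x)$ for the expected reward. The *information* $I$ of a profile is the mutual information between $\omega$ and the report $Y$ of a random worker.

## 4. ANALYZING THE EQUILIBRIA

### 4.1. Honest reporting

The stuck model is informative and nearly satisfies the assumption of PTSC. It also admits a truthful mechanism.

PROPOSITION 4.1. *In the $\varepsilon$-stuck model:*

1. *every evaluation $x\neq0$ is self-predicting;*
2. *honest reporting has $I\ge\beta\log(N/\sqrt m)-3$;*
3. *honest reporting is a strict equilibrium of RPTSC with $n=2$, and also of PTSC if $\varepsilon=0$.*

### 4.2. A bound on equilibrium rewards

Put $h(x)=NP(x)\tau(x)/\beta^2$. This is the normalized contribution of evaluation $x$ to the expected reward. Its average $\bar h$ over $\mathbb Z_N$ satisfies $\bar\tau=\beta^2\bar h$.

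LEMMA 4.2. *For every fault distribution, every profile supported by weights, and every evaluation $x_0$,*

$$h(x_0)\ \ge\ \Big(\frac12-\eta\Big)\bar h-\Big(\frac12+\eta\Big)\frac1\beta .$$

The proof uses only one deviation, in which a worker with evaluation $x+1$ behaves as if she had seen $x$.

A frequent evaluation dilutes whichever answers it reports, so its contribution is small. The lemma turns this local fact into a global bound. Define

$$\Lambda=\min_{A}\frac{1+(|A|-1)\,\varphi_N(0)}{P(A)},$$

where $A$ ranges over the nonempty arcs of $\mathbb Z_N$.

THEOREM 4.3. *For every fault distribution, every profile supported by weights has*

$$\bar\tau\le\frac{2\beta^2\Lambda+(1+2\eta)\beta}{1-2\eta}.$$

In the stuck model $\Lambda\le1/\varepsilon$. The faults need not sit at one point, however. If probability $\varepsilon$ lies on an arc of at most $1/\varphi_N(0)$ evaluations, which is roughly the width of the noise, then $\Lambda\le2/\varepsilon$.

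### 4.3. Collapse of information

LEMMA 4.4. *For any distribution of $\omega$, every profile supported by weights satisfies*

$$I\le\log(1+\bar\tau)+\sum_{y\text{ used}}Q(y)\log\frac1{w_yQ(y)} .$$

THEOREM 4.5. *In the $\varepsilon$-stuck model with $\varepsilon>0$, for any number $k$ of answers, every equilibrium of PTSC has*

$$I\le\log\frac{2}{\varepsilon(1-2\eta)}.\tag{3}$$

*Every equilibrium of RPTSC with $n$ tasks satisfies the same bound with $\log\big(1+\frac{k}{n-1}\big)$ added.*

Adding tasks can therefore do harm. With $k=N$ answers and two tasks, honest reporting is a strict equilibrium. With more than $N$ tasks, no equilibrium exceeds (3) by more than one bit.

When sound evaluations are scarce, almost nothing survives.

COROLLARY 4.6. *For every $\delta\in(0,1)$ there is a finite model with conditionally independent, identically distributed evaluations in which all evaluations are self-predicting except one, of probability below $\delta$; honest reporting has $I>1/\delta$; and every equilibrium of PTSC has $I<\delta$.*

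### 4.4. Tightness

Let $H_2$ denote the binary entropy function.

THEOREM 4.7. *Fix $\varepsilon\in(0,1)$ and consider the pure $\varepsilon$-stuck model in the fine regime, with $k\ge\lceil2/\varepsilon\rceil+1$. For large $N$, PTSC has an equilibrium with*

$$\bar\tau\ge(1-\varepsilon)\Big(\frac2\varepsilon-2\Big)-o(1),\qquad I\ge\log\Big(\frac2\varepsilon-1\Big)-H_2(\varepsilon)-\varepsilon-o(1).$$

In this model Theorem 4.3 gives $\bar\tau\le(1-\varepsilon)(2/\varepsilon-1)+o(1)$. The best limiting equilibrium reward is thus determined to within 1. For small $\varepsilon$, the best limiting information is $\log(2/\varepsilon)-O(\varepsilon\log(1/\varepsilon))$.

A requester would not see the problem by testing self-prediction on coarse levels. Divide the circle into a fixed number $k$ of equal arcs. By (2), the covariance of two distinct levels tends to $-\beta^2/k^2$, so the levels satisfy the condition with self-predictor 0. Bound (3) still applies if the workers can see their raw readings.

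### 4.5. Other mechanisms

A *single-peer mechanism* pays $\tau_Q(y,z)$ in expectation when the worker reports $y$, her peer reports $z$, and reports on other tasks have distribution $Q$. It is an *agreement mechanism* if

$$\tau_Q(y,z)=w_y(Q)\,\mathbb 1_{y=z}+u_y(Q)+v_z(Q).$$

The next definition uses the self-predictor $\Delta$ of [Radanovic et al. 2016].

*Definition 4.8.* Let $Q$ and $Q'$ be any prior and posterior with a common support $S$, and put $r_y=Q'(y)/Q(y)-1$ for $y\in S$. A single-peer mechanism is *$\Delta$-tolerant* if, whenever $r_x>0$ and $r_y<\Delta r_x$ for all $y\in S\setminus\{x\}$, reporting $x$ is strictly better under $Q'$ than any other report in $S$.

PTSC is 1-tolerant, and the Dasgupta–Ghosh mechanism is 0-tolerant.

THEOREM 4.9. *Consider a $\Delta$-tolerant agreement mechanism with $0<\Delta\le1$, or any $\Delta$-tolerant single-peer mechanism with $\Delta=1$. In the $\varepsilon$-stuck model with $\varepsilon>0$, every equilibrium has*

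$$I\le\log\frac{2}{\Delta\,\varepsilon\,(1-2\eta)} .$$

By Proposition 4.1, no bound independent of $N$ holds at $\Delta=0$. The step that reduces the case $\Delta=1$ to PTSC is a version of the known uniqueness of the Peer Truth Serum ([Faltings et al. 2017; Frongillo and Witkowski 2017]).

The theorem does not cover mechanisms that use more data. Examples are mechanisms that use agreement rates on other tasks ([Kamble et al. 2015]) or several reports from the same worker ([Kong 2020]).

### 4.6. Non-uniform priors

Uniformity gives the sharp constant and keeps the other evaluations self-predicting. The cap itself does not depend on it.

THEOREM 4.10. *For every $M\ge1$ there are $c$ and $N_0$ such that the following holds for $N\ge N_0$ and $m=\lceil N^{3/2}\rceil$. Let the correct answer have distribution $f(\omega)/N$, where*

$$1/M\le f\le M,\qquad |f(\omega+1)-f(\omega)|\le M/N\quad(\omega\in\mathbb Z_N).$$

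*If some evaluation has probability at least $\varepsilon>0$, then every profile supported by weights has $\bar\tau\le c/\varepsilon$. In particular, every equilibrium of PTSC has $I\le\log(1+c/\varepsilon)$.*

## 5. CONCLUSIONS

It is not enough for the self-predicting condition to hold with high probability. In our measurement model, one stuck reading of probability $\varepsilon$ reduces arbitrarily precise sensors to the equivalent of a scale with about $2/\varepsilon$ levels, and no choice of answers or equilibrium repairs this.

The results have two limitations. First, they concern exact equilibria, and the incentives that drive the contagion can be small. Second, neighbouring evaluations are strongly correlated, so the self-predictor of the unaffected evaluations tends to 1 in the fine regime. This is natural for fine measurements, and the large-batch guarantee of PTSC allows it. We do not know whether a collapse can occur when all other evaluations have a fixed self-predictor below 1.

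# Appendix

## A. NOTATION

Functions on $\mathbb Z_N$ are extended periodically to $\mathbb Z$. Unless indicated otherwise, sums over $x$ and $z$ run over one period, sums over $t$ run over $\mathbb Z$, and sums over $y$ run over the used answers.

| Symbol | Definition |
|---|---|
| $d_1(t)$ | $\frac12(\varphi(t+1)-\varphi(t-1))$, an odd function |
| $d_2(t)$ | $\frac12(\varphi(t+1)+\varphi(t-1))-\varphi(t)$ |
| $\kappa(t)$ | $-t\,d_1(t)$ |
| $g_y(x)$ | $\gamma w_y\sum_z(\varphi_N(x-z)-1/N)\,s_y(z)$ |
| $W(x,z)$ | $\gamma\sum_y w_y\,s_y(x)s_y(z)$ |
| $E(x)$ | $\sum_t\varphi(t)\,W(x,x-t)$ |
| $b(x)$ | $\frac1N\sum_zW(x,z)$ |

## B. PROOFS

We begin with the properties of the noise that we need.

LEMMA B.1.

(a) *$\varphi_N(0)>\varphi_N(x)$ for $x\ne0$. In particular, $\varphi_N(0)>1/N$.*

(b) *For an arc $A$, the convolution $\varphi_N*\mathbb 1_A$ is a non-increasing function of the circular distance from the centre of $A$.*

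(c) *$\kappa\ge0$ and $d_2\ge-\varphi/(m+1)$.*

(d) *For every real function $u$ on $\mathbb Z_N$,*

$$\sum_{x,t}\kappa(t)u(x)u(x-t)\le\sum_{x,t}\varphi(t)u(x)u(x-t).$$

PROOF. The Fourier transform of $\varphi$ is $\hat\varphi(\theta)=\cos^{2m}(\theta/2)$. Hence

$$\varphi_N(x)=\frac1N\sum_{j=0}^{N-1}\hat\varphi(2\pi j/N)\cos(2\pi jx/N).$$

All coefficients are nonnegative and the one with $j=1$ is positive. This gives (a).

For (b), place the origin at the centre of $A$. Convolution with $\varphi_N$ consists of $2m$ applications of the averaging $u\mapsto\frac12(u(\cdot+\frac12)+u(\cdot-\frac12))$, which alternates between two grids in $\frac12\mathbb Z$. The function $u=\mathbb 1_A$ is even. Its difference $u(\cdot+\frac12)-u(\cdot-\frac12)$ is odd, $N$-periodic, and nonpositive on $[0,N/2]$. Averaging commutes with differencing and preserves these properties. Indeed, a grid point in $(0,N/2)$ has both half-step neighbours in $[0,N/2]$, and an odd $N$-periodic function vanishes at $0$ and $N/2$ whenever these are grid points.

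Since $\varphi$ is even and unimodal, $\kappa\ge0$. Moreover,

$$\hat\kappa=(\hat\varphi\,\sin\theta)'=\big(1-2(m+1)\sin^2(\theta/2)\big)\hat\varphi,\qquad \hat d_2=-2\sin^2(\theta/2)\,\hat\varphi .$$

Thus $(m+1)d_2=\kappa-\varphi$, which gives (c). Also $\hat\kappa\le\hat\varphi$, which gives (d) by Parseval's identity on $\mathbb Z_N$. □

### Proof of Proposition 4.1

We have $P(z|x)/P(z)-1=C(x,z)/(P(x)P(z))$. By (2) and Lemma B.1(a), $C(x,x)>\max\{0,C(x,z)\}$ for $z\ne x$. If $x\ne0$, then $P(z)\ge P(x)$ for all $z$, so $x$ is self-predicting. If $\varepsilon=0$, this holds for all $x$, and honest reporting is a strict equilibrium of PTSC. For $n=2$, the payoff for reporting $z$ against honest peers is $C(x,z)/P(x)$, which is uniquely maximized at $z=x$.

For the information bound, let $Z$ indicate whether the evaluation is sound. It is independent of $\omega$, so

$$I(X;\omega)\ge I(X;\omega|Z)-H(Z)\ge\beta(\log N-H(\xi))-1 .$$

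An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ ([Cover and Thomas 2006]). With $v=m/4$ this gives $H(\xi)\le\log\sqrt m+2$. □

### Proof of Lemma 4.2

By (2), payoff (1) equals $\beta^2g_y(x)/(NP(x))$. Since the profile is supported by the weights,

$$h(x)=\max_yg_y(x)=\sum_ys_y(x)g_y(x)=E(x)-b(x).\tag{4}$$

The matrix $W$ is symmetric and nonnegative. Because $\gamma\sum_zP(z)s_y(z)\le Q(y)$ and $w_yQ(y)\le1$,

$$\sum_zP(z)W(x,z)\le1\quad\text{for all }x.\tag{5}$$

As $P\ge\beta/N$, it follows that $0\le b\le1/\beta$.

*Part 1: Imitating a neighbour.* We have $h(x+1)\ge\sum_ys_y(x)g_y(x+1)$. Subtracting (4) and using Lemma B.1(c),

$$h(x+1)-h(x)\ge\sum_t(d_1(t)+d_2(t))W(x,x-t)\ge\sum_td_1(t)W(x,x-t)-\frac{E(x)}{m+1}.$$

Let $V(x)\in\{0,\dots,N-1\}$ be the residue of $x-x_0$. Multiply the inequality by $V(x)$ and sum over $x$. The left side becomes $Nh(x_0)-\sum_xh(x)$, so

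$$Nh(x_0)-\sum_xh(x)\ge\Sigma-\eta\sum_xE(x),\qquad \Sigma=\sum_{x,t}V(x)d_1(t)W(x,x-t).\tag{6}$$

*Part 2: Exchanging the worker and her peer.* Substitute $(x,t)\mapsto(x-t,-t)$ in $\Sigma$ and average the two expressions. As $d_1$ is odd and $W$ is symmetric,

$$\Sigma=-\frac12\sum_{x}\sum_{t\ne0}\frac{V(x)-V(x-t)}{t}\,\kappa(t)\,W(x,x-t).\tag{7}$$

The function $V$ increases by at most 1 per step, so each difference quotient is at most 1. Both $\kappa$ and $W$ are nonnegative. Applying Lemma B.1(d) to each $s_y$, we get

$$\Sigma\ge-\frac12\sum_{x,t}\kappa(t)W(x,x-t)\ge-\frac12\sum_xE(x).$$

Insert this in (6), use $E\le h+1/\beta$, and divide by $N$. □

### Proof of Theorem 4.3

Let $A$ be an arc. By (4), (5) and the symmetry of $W$,

$$\sum_{x\in A}P(x)h(x)\le\sum_z\sum_{x\in A}\varphi_N(x-z)P(x)W(x,z)\le\sum_z\max_{x\in A}\varphi_N(x-z).$$

The last sum equals 1 when $|A|=1$. Extending $A$ by one point increases it by at most $\sum_z(\varphi_N(z+1)-\varphi_N(z))^+$. This is at most $\varphi_N(0)$, because $\varphi_N$ is unimodal by Lemma B.1(b). Hence $\min_xh(x)\le\Lambda$. Apply Lemma 4.2 at a minimizer of $h$ and use $\bar\tau=\beta^2\bar h$. □

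### Proof of Lemma 4.4

Put $q_y(\omega)=\Pr(Y=y|\omega)$, $\chi_y=\operatorname{Var}(q_y)/Q(y)^2$ and $\rho_y=w_yQ(y)$. We have $\operatorname{Var}(q_y)=\gamma^2\sum_{x,z}C(x,z)s_y(x)s_y(z)$, so

$$\bar\tau=\frac1\gamma\sum_yw_y\operatorname{Var}(q_y)\ge\sum_yQ(y)\rho_y\chi_y.\tag{8}$$

By Jensen's inequality, the relative entropy of the law of $\omega$ given $Y=y$ from its prior law is at most $\log(1+\chi_y)$. Since $\rho_y\le1$, we have $1+\chi_y\le(1+\rho_y\chi_y)/\rho_y$. Therefore

$$I\le\sum_yQ(y)\log(1+\rho_y\chi_y)+\sum_yQ(y)\log\frac1{\rho_y}.$$

By Jensen's inequality and (8), the first sum is at most $\log(1+\bar\tau)$. □

### Proof of Theorem 4.5

The arc $\{0\}$ gives $\Lambda\le1/\varepsilon$. By Theorem 4.3 and $\beta\le1-\varepsilon$,

$$(1-2\eta)(1+\bar\tau)\le1+\beta+\frac{2\beta^2}\varepsilon\le\frac2\varepsilon-2+\varepsilon\le\frac2\varepsilon.\tag{9}$$

For PTSC, $\rho_y=1$, and Lemma 4.4 gives (3).

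For RPTSC, the inequality $(1-q)^{n-1}\le1/(1+(n-1)q)$ gives $1/\rho_y\le1+1/((n-1)Q(y))$. By Jensen's inequality, $\sum_yQ(y)\log(1/\rho_y)\le\log(1+k/(n-1))$. □

### Proof of Corollary 4.6

Take the stuck model with $\varepsilon=\delta/2$ and $m=4N$. Then $\eta<1/4$, and Theorem 4.3 gives $\bar\tau\le4\beta^2/\varepsilon+3\beta$ for every $N$. Fix $\beta$ so small that Lemma 4.4 yields $I<\delta$ in every equilibrium.

For large $N$ we have $P(0)<\delta$, and Proposition 4.1 gives honest reporting more than $1/\delta$ bits. All evaluations other than $0$ are self-predicting. Evaluation $0$ is not, since otherwise honest reporting would be an equilibrium. □

### Proof of Theorem 4.7

Constants in $O(\cdot)$ may depend on $\varepsilon$. Put

$$L=\lceil2/\varepsilon\rceil-1,\qquad a=\frac1{2+\beta L},\qquad a_0=\frac{a-\varepsilon/2}\beta .$$

Since $L<2/\varepsilon$ and $\beta=1-\varepsilon$, we have $a_0>0$. Direct calculation gives

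$$2a_0+La=1,\qquad \frac{1/2-a}{\beta a}=\frac{1/2-a_0}{a}=\frac L2.\tag{10}$$

In particular, $a$ and $a_0$ are below $1/2$.

*Part 1: The profile.* Split $\{1,\dots,N-1\}$ into consecutive arcs $A_0,\dots,A_{L+1}$. The two outer arcs have exactly the same length $a_0N+O(1)$, and the inner arcs have lengths $aN+O(1)$.

Everyone invests effort. Evaluations in $A_j$ are reported as $j$, and evaluation $0$ is reported as $0$ or $L+1$ with equal probability. Inner answers then have frequency $\beta a+O(1/N)$, and outer answers have frequency $a+O(1/N)$.

*Part 2: Best responses.* By reflection, $g_0(0)=g_{L+1}(0)$. Call this value $\lambda$. We show that $g_j\ge\lambda$ on the support of $s_j$ and $g_j\le\lambda$ off it.

For $j=0$, write $s_0=\frac12(\mathbb 1_{A_0}+\mathbb 1_{A_0\cup\{0\}})$. A point of $A_0\cup\{0\}$ is at least as close as $0$ to the centres of both arcs, and any other point is at least as far from both. The claim follows from Lemma B.1(b). The case $j=L+1$ is symmetric.

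For the inner answers, Hoeffding's inequality gives

$$\sum_{|t|\ge u}\varphi(t)\le2\exp(-u^2/m).\tag{11}$$

Hence, if $\ell<N/2$ and $\ell/N$ is bounded away from 0,

$$\sum_{t=1}^{\ell}\varphi_N(t)=\frac{1-\varphi_N(0)}2+O(1/N).$$

It follows that $(\varphi_N*s_0)(0)=\frac12+O(1/N)$, so $\lambda=L/2+O(1/N)$ by (10). It also follows that, for inner $j$,

$$g_j=\frac L2\pm\frac{\varphi_N(0)}{2\beta a}+O(1/N),$$

with the plus sign at the endpoints of $A_j$ and the minus sign at the two points just outside. Now $N\varphi_N(0)\ge N/(2\sqrt m)\to\infty$. For large $N$ these values therefore lie above and below $\lambda$, respectively. Lemma B.1(b) extends the inequalities to the whole circle.

Every worker thus reports a best used answer. Her payoff is positive, so unused answers are worse, and the profile is an equilibrium.

*Part 3: Reward and information.* A sound evaluation lies in the same arc as $\omega$ with probability $1-o(1)$. So $\operatorname{Var}(q_j)\to\beta^2a(1-a)$ for inner $j$. By (8), $La\le1$ and $L\ge2/\varepsilon-1$,

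$$\bar\tau\ge\beta L(1-a)-o(1)\ge\beta(2/\varepsilon-2)-o(1).$$

Every answer has frequency at most $a+o(1)$, and $1/a\ge2/\varepsilon-1$. Hence $H(Y)\ge\log(2/\varepsilon-1)-o(1)$. Given $\omega$, the report of a sound evaluation has entropy $o(1)$ by Fano's inequality, and that of a stuck evaluation has entropy 1. Therefore $H(Y|\omega)\le H_2(\varepsilon)+\varepsilon+o(1)$. □

### Proof of Theorem 4.9

Fix an equilibrium with report distribution $Q$ and support $S$. If $|S|\le2$, then $I\le1$ and the bound holds. Assume $|S|\ge3$.

Let $\mathcal R=\{r\in\mathbb R^S:\sum_yQ(y)r_y=0\}$. Under the posterior $Q\cdot(1+r)$, answer $y$ pays $D_y+\ell_y(r)$, where $D_y$ is a constant and $\ell_y$ is linear on $\mathcal R$.

For distinct $x,y\in S$ and $0\le\delta<\Delta$, define $r\in\mathcal R$ by $r_x=1$, $r_y=\delta$, and a common negative value elsewhere. Tolerance applies to $\zeta r$ for all small $\zeta>0$. Letting $\zeta\to0$ gives $D_x\ge D_y$. By symmetry all the $D_y$ are equal, and so $\ell_x(r)>\ell_y(r)$.

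*Agreement mechanisms.* The last inequality reads $w_xQ(x)>\delta\,w_yQ(y)$. Taking $\delta=0$ shows that the weights are positive. Letting $\delta\to\Delta$ gives $w_xQ(x)\ge\Delta w_yQ(y)$.

Rescale the weights so that $\max_yw_yQ(y)=1$. Since the $D_y$ are equal, the mechanism ranks the used answers according to (1). The equilibrium is therefore supported by weights with $w_yQ(y)\ge\Delta$. Lemma 4.4 and (9) give the bound.

*General mechanisms with $\Delta=1$.* By tolerance and scaling, $\ell_x>\ell_y$ wherever $r_x$ is the unique largest coordinate of $r\in\mathcal R$. By continuity, $\ell_x=\ell_y$ wherever $r_x=r_y$ exceeds all other coordinates. These points form a nonempty relatively open subset of the hyperplane $r_x=r_y$ in $\mathcal R$. Thus $\ell_x-\ell_y$ is a positive multiple of $r_x-r_y$.

The mechanism therefore ranks the used answers exactly as PTSC does, and the equilibrium is supported by the weights $1/Q(y)$. Again Lemma 4.4 and (9) apply. □

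### Proof of Theorem 4.10

We adapt the proof of Lemma 4.2, using an exponential multiplier. Rotate the circle so that $P(0)\ge\varepsilon$. All asymptotic notation depends only on $M$.

*Part 1: Payoffs.* Let $\psi$ be the distribution of $\xi$. For integers $x,z$ put

$$J(x,z)=\sum_{\omega\in\mathbb Z}f(\omega)\psi(x-\omega)\psi(z-\omega),\qquad p(x)=\sum_{\omega\in\mathbb Z}f(\omega)\psi(x-\omega).$$

The function $p$ obeys the same bounds as $f$. Keep the definitions of $h$ and $W$, and redefine

$$E(x)=\sum_tJ(x,x-t)W(x,x-t),\qquad b(x)=\frac1N\sum_zp(z)W(x,z).$$

As in (4), $h=E-pb$. From (5) and $P\ge\beta p/N$ we obtain

$$0\le b\le1/\beta,\qquad W\le MN/\beta,\qquad h(0)\le p(0)/P(0)\le M/\varepsilon .$$

Imitating a neighbour now gives

$$h(x+1)-h(x)\ge\sum_t\big(J(x+1,x-t)-J(x,x-t)\big)W(x,x-t)-\frac M{N\beta}.\tag{12}$$

*Part 2: The kernel.* Write $t=x-z$. For $|t|\le m$ we have $J(x,z)=\varphi(t)F(x,z)$, where $F(x,z)$ is the mean of $f$ under the distribution $\pi_{x,z}\propto\psi(x-\cdot)\psi(z-\cdot)$. Set $F=0$ for $|t|>m$. Then $F$ is symmetric and invariant under shifting both arguments by $N$.

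Under $\pi_{x,z}$, the variable $x-\omega+\lfloor m/2\rfloor$ is hypergeometric, with mean $(m+t)/2$ and variance at most $m/2$. Since $f$ is Lipschitz,

$$F(x,z)=(1+o(1))\sqrt{f(x)f(z)}\quad\text{uniformly for }|t|\le N^{7/8}.\tag{13}$$

When $|t|\le m$ and $|t+1|\le m$, log-concavity of $\psi$ gives the stochastic ordering $\pi_{x,z}\preceq\pi_{x+1,z}\preceq\pi_{x+1,z+1}$. The last distribution is the first shifted by one, so the first two can be coupled within distance 1. Hence

$$F(x+1,z)\ge F(x,z)-M/N\ge\vartheta F(x,z),\qquad \vartheta=1-M^2/N.$$

It follows that $J(x+1,z)\ge\vartheta\varphi(t+1)F(x,z)$. This also holds for the remaining $t$, where the right side is zero. With Lemma B.1(c), for large $N$,

$$J(x+1,z)-J(x,z)\ge\vartheta\,d_1(t)F(x,z)-\frac{M^2+\eta}{N}J(x,z).\tag{14}$$

*Part 3: Summation.* Let $K=2M^2+4$ and $V(x)=\exp(Kx/N)$ for $0\le x<N$, extended periodically. Put $\mathcal E=\frac1N\sum_xV(x)E(x)$. Summation by parts gives

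$$\begin{aligned}\sum_xV(x)\big(h(x+1)-h(x)\big)&=(e^K-1)e^{-K/N}h(0)-(1-e^{-K/N})\sum_xV(x)h(x)\\&\le\frac{Me^K}{\varepsilon}-(K-o(1))\,\mathcal E+O(1/\beta).\end{aligned}$$

By (12) and (14), the same sum is at least $\vartheta\Sigma'-(M^2+\eta)\mathcal E-O(1/\beta)$, where $\Sigma'$ is expression (7) with this $V$ and with $FW$ in place of $W$.

We now bound $\Sigma'$. By (11), the total mass of $\varphi$ and of $\kappa$ on $|t|>N^{7/8}$ decays faster than any power of $N$. Since $W\le MN/\beta$, these values of $t$ contribute $o(1)/\beta$ to each sum below. For $0<|t|\le N^{7/8}$,

$$\frac{V(x)-V(x-t)}t\le(1+o(1))\frac KN\sqrt{V(x)V(x-t)}.$$

If the two points lie on opposite sides of the jump of $V$, this holds because the left side is negative.

Put $u=\sqrt{Vf}$. Using (13) and then Lemma B.1(d) for each $us_y$,

$$\begin{aligned}-\Sigma'&\le(1+o(1))\frac K{2N}\sum_{x,t}\kappa(t)u(x)u(x-t)W(x,x-t)+o(1)/\beta\\&\le(1+o(1))\frac K{2N}\sum_{x,t}\varphi(t)u(x)u(x-t)W(x,x-t)+o(1)/\beta\\&\le(1+o(1))\frac K2\,\mathcal E+o(1)/\beta .\end{aligned}$$

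The last step uses (13) again, the inequality $\sqrt{V(x)V(z)}\le\frac12(V(x)+V(z))$, and symmetry.

*Conclusion.* Since $K/2-M^2=2$ and $\eta\to0$, the estimates combine to

$$(2-o(1))\,\mathcal E\le Me^K/\varepsilon+O(1/\beta).$$

Finally, $h\le E$, $E\ge0$ and $V\ge1$, so $\bar\tau=\beta^2\bar h\le\beta^2\mathcal E=O(1/\varepsilon)$. The information bound follows from Lemma 4.4. □
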